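# A SHORT PROOF OF THE FEDERGRUEN–GROENEVELT THEOREM ON GREEDY RESOURCE ALLOCATION

Claude

*Autonomous unpublished manuscript*

Federgruen and Groenevelt considered bounded regions of nonnegative integer vectors defined by integer upper bounds on sums of variables. They showed that three conditions on such a region are equivalent: it is an integer polymatroid, it has a certain exchange property, and the greedy procedure optimizes every weakly concave order over it. We prove the full equivalence from the definitions, with one short argument for each implication. The simplification comes from treating the decision to stop as one more greedy move. A single exchange then proves optimality, with no contracted problems, no local optimality conditions and no separate analysis of termination.

---

Suppose that indivisible units are to be distributed over a finite set $E$ of activities, and that each group $S$ in a family $\mathbf A$ covering $E$ may receive at most $V(S)$ units, where $V(S)$ is a nonnegative integer. Allocations are compared by a complete order $R$, which gives the problem

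$$\begin{aligned}&\text{find an } R\text{-greatest } z\\ &\text{subject to}\quad \sum_{i\in S}z_i\le V(S)\quad(S\in\mathbf A),\qquad z\ge 0\text{ and integer.}\end{aligned}\tag{P}$$

The *greedy* or *marginal allocation* procedure starts from the empty allocation. It keeps adding the most attractive unit that fits, until no unit fits or every unit that fits would do harm.

Gross (1956) justified this procedure for a separable concave objective and one budget constraint. Edmonds (1970) treated linear objectives over polymatroids. The main result of Federgruen and Groenevelt (1986, Corollary 1) covers all *weakly concave* orders, which need not be separable. It states that the procedure solves (P) for all these orders exactly when the feasible region is a polymatroid, and exactly when that region has the exchange property (F3) below. For later work on separable objectives, see Ibaraki and Katoh (1988) and the survey in Frank and Murota (2018). For weakly concave orders, the original proof is the only one we know.

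That proof derives optimality from the exchange property by induction on the rank of the region (Theorem 2 there). The induction rests on four auxiliary results:

(a) contracting the region preserves the exchange property (Lemma 2);

(b) translating the order preserves weak concavity (Lemma 3);

(c) the greedy solution is a local optimum (Theorem 1);

(d) a locally optimal origin is globally optimal (Lemma 6).

The necessity of the polymatroid condition is quoted from Edmonds.

We replace the induction and all four auxiliary results by one exchange. Once stopping is regarded as adding the zero vector, the two axioms of weak concavity become a single axiom, and removing a unit becomes a case of exchanging a unit. Whether the procedure adds a unit or stops, the same exchange then shortens the distance between the greedy path and any supposedly better solution. We also prove necessity directly, so no outside theorem is used.

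The individual devices have precedents. Exchanging a competing solution toward the greedy one is the classical argument for matroids (see Schrijver 2003, Section 40.1), and it also drives the original induction. Listing the zero vector among the unit vectors is a convention of discrete convex analysis (Murota and Shioura 1999). The nearest statements we know there are Theorems 3.1(iii) and 4.1(iii) of Murota and Shioura (2023), which concern other classes of objectives. Our Lemma 1 follows Federgruen and Groenevelt's intersection of tight sets (see also Fujishige 1980), without their case distinction. For necessity we adapt the standard device of numbering $S\cap T$ first and the rest of $S\cup T$ next (see, for example, Bilmes 2020). Our contribution is the uniform treatment of adding and stopping for weakly concave orders, and the shorter proof that results.

Section 1 describes the feasible regions and Section 2 the orders. Section 3 proves the main result and shows that the same exchange gives the accompanying theorem on local optima. Section 4 comments on the hypotheses.

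## 1. Notation and Preliminaries

We write $\mathbf N$ for the nonnegative integers, $e^i$ for the $i$th unit vector of $\mathbf N^E$, and $z(S)$ for $\sum_{i\in S}z_i$. Vectors are compared componentwise, and $x<z$ means that $x\le z$ and $x\ne z$. Given a family $\mathbf A\subseteq 2^E$ covering $E$ and a function $V:\mathbf A\to\mathbf N$, the feasible region of (P) is the finite set

$$F(\mathbf A,V)=\{z\in\mathbf N^E: z(S)\le V(S)\text{ for all }S\in\mathbf A\}.$$

A *rank function* is a nondecreasing function $\rho:2^E\to\mathbf N$ with $\rho(\varnothing)=0$ that is *submodular*:

$$\rho(S\cap T)+\rho(S\cup T)\le\rho(S)+\rho(T)\qquad(S,T\subseteq E).$$

A *polymatroid* is a set $F(2^E,\rho)$ with $\rho$ a rank function. The theorem involves three properties of a set $F\subseteq\mathbf N^E$.

**(F1)** $0\in F$.

**(F2)** If $x\in\mathbf N^E$ and $x<z\in F$, then $x\in F$.

**(F3)** If $x\in\mathbf N^E$, $x<z\in F$, $x_j=z_j$ and $x+e^j\in F$, then $z-e^l+e^j\in F$ for some $l$ with $z_l>x_l$.

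In (F3), $l\neq j$ holds automatically.

**Lemma 1.** *Every polymatroid $F=F(2^E,\rho)$ has properties* (F1)–(F3).

**Proof.** Only (F3) needs an argument. Let $x,z,j$ satisfy its hypotheses, and call $S$ *tight* if $z(S)=\rho(S)$. If $S$ and $T$ are tight, then so is $S\cap T$, because

$$z(S\cap T)=z(S)+z(T)-z(S\cup T)\ge\rho(S)+\rho(T)-\rho(S\cup T)\ge\rho(S\cap T).$$

Suppose that for each $l$ with $z_l>x_l$, the vector $z-e^l+e^j$ violates the constraint of some set $S_l$. As $z$ is feasible and $\rho$ is integral, $S_l$ is tight, contains $j$ and omits $l$. The intersection $H$ of this nonempty family of sets is therefore tight and contains $j$, and $x$ agrees with $z$ on $H$. Hence $(x+e^j)(H)=\rho(H)+1$, contrary to $x+e^j\in F$. ∎

A *move* is a vector $d$ that is either a unit vector or $0$. The equation $d\cdot x=d\cdot z$ between inner products says that $x_j=z_j$ when $d=e^j$, and it always holds when $d=0$. Thus a set with properties (F2) and (F3) satisfies the following for every move $d$.

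**(X)** If $x\in\mathbf N^E$, $x<z\in F$, $d\cdot x=d\cdot z$ and $x+d\in F$, then we can write $z=y+e^l$ with $y\ge x$ and $y+d\in F$.

For $d=e^j$ this is (F3). For $d=0$, any $l$ with $z_l>x_l$ will do, by (F2).

## 2. Weakly Concave Orders

A *complete order* $R$ on $\mathbf N^E$ is a transitive relation $\ge_R$ under which any two vectors are comparable. Ties are allowed, and $>_R$ denotes strict preference. An *optimum* is a point $g\in F$ with $g\ge_R z$ for all $z\in F$.

Keeping the labels of Federgruen and Groenevelt, we call $R$ *weakly concave* if the following hold whenever $x\le y$ and $j,l\in E$.

**(R1)** $x\ge_R x+e^l$ implies $y\ge_R y+e^l$.

**(R3)** If $x_j=y_j$, then $x+e^j\ge_R x+e^l$ implies $y+e^j\ge_R y+e^l$.

These are precisely the cases $d=0$ and $d=e^j$ of one condition on moves.

**(W)** If $x\le y$ and $d\cdot x=d\cdot y$, then $x+d\ge_R x+e^l$ implies $y+d\ge_R y+e^l$.

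The order is *concave* if (W) also holds with $>_R$ in both places; this is (R2) and (R4) of the original paper. An order induced by a linear function is concave, since its comparisons are unaffected by translation.

## 3. Optimality of Marginal Allocation

Call a move $d$ *best* at $x\in F$ if $x+d\in F$ and $x+d\ge_R x+d'$ for every move $d'$ with $x+d'\in F$. A best move exists, since there are finitely many moves and the move $0$ is feasible. In these terms the procedure of Federgruen and Groenevelt reads as follows.

**Marginal Allocation Algorithm (MAA)**

*Step 0.* Set $x:=0$.

*Step 1.* If no unit vector is a best move at $x$, stop and return $x$.

*Step 2.* Choose any unit vector $e^j$ that is best at $x$, set $x:=x+e^j$, and go to Step 1.

A *greedy path* is a finite sequence that starts at $0$, makes a best move at each of its points, and ends upon making the move $0$. When the MAA stops, $0$ is the best move. So on a finite region every run of the MAA is a greedy path, however ties are broken.

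**Theorem 1.** *Let $F\subseteq\mathbf N^E$ satisfy* (F1)–(F3), *and let $R$ be weakly concave. Then the endpoint $g$ of any greedy path is an optimum.*

**Proof.** Suppose not, and consider the pairs $(x,z)$ such that

$$x\text{ lies on the path},\qquad x\le z\in F,\qquad z>_R g.$$

There is such a pair with $x=0$. Choose a closest pair, that is, one minimizing $z(E)-x(E)$. A best move is at least as good as the move $0$, so $g\ge_R x$, and hence $x<z$.

Let $d$ be the move made at $x$. Then $x+d$ lies on the path, even if $d=0$. We have $d\cdot x=d\cdot z$, since otherwise $(x+d,z)$ would be a closer pair. By (X), we can write $z=y+e^l$ with $y\ge x$ and $y+d\in F$. The point $x+e^l\le z$ is feasible by (F2), so $x+d\ge_R x+e^l$. Since $x\le y\le z$, we have $d\cdot x=d\cdot y$, and (W) gives

$$y+d\ \ge_R\ y+e^l\ =\ z\ >_R\ g.$$

Thus $(x+d,\,y+d)$ is a closer pair, a contradiction. ∎

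**Corollary 1** (Main result). *Let $\mathbf A\subseteq 2^E$ cover $E$, let $V:\mathbf A\to\mathbf N$, and put $F=F(\mathbf A,V)$. Each of the following implies the other two:*

(i) *$F$ is a polymatroid;*

(ii) *$F$ has properties* (F1)–(F3);

(iii) *for every weakly concave order, every run of the MAA returns an optimum.*

**Proof.** Lemma 1 gives (i) ⇒ (ii), and Theorem 1 gives (ii) ⇒ (iii). Assume (iii), and define

$$\rho(S)=\max\{z(S):z\in F\}.$$

This function is integer-valued and nondecreasing, and $\rho(\varnothing)=0$. Since $\rho\le V$ on $\mathbf A$, we have $F\subseteq F(2^E,\rho)\subseteq F(\mathbf A,V)=F$. It remains to prove that $\rho$ is submodular.

Given $S$ and $T$, number $E$ so that $S\cap T$ and $S\cup T$ are initial segments. Starting from $0$, keep adding the lowest-numbered unit vector that preserves feasibility, and let $g$ be the point at which none can be added. For every initial segment $I$, this is a run of the MAA for the linear objective $z(I)$, whose coefficients are nonnegative and nonincreasing. So $g(I)=\rho(I)$ by (iii), and

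$$\rho(S\cap T)+\rho(S\cup T)=g(S\cap T)+g(S\cup T)=g(S)+g(T)\le\rho(S)+\rho(T).\qquad∎$$

**Remark.** The equivalence does not depend on how ties are treated in (iii). In fact, (i) follows as soon as *some* run is optimal for each *linear* objective. To see this, choose $c_1>\dots>c_{|E|}>0$ so small that $c\cdot z<1$ on $F$, and replace $z(I)$ by $z(I)+c\cdot z$. The run that produces $g$ is now the only run. Its optimality gives $g(I)+1>z(I)$ for all $z\in F$, so again $g(I)=\rho(I)$.

The proof of the main result is complete. Property (X) also yields Theorem 3 of Federgruen and Groenevelt, which they obtained from a further lemma and a second induction on the rank. Call $z\in F$ a *local optimum* if $z\ge_R z+d-d'$ for all moves $d,d'$ with $z+d-d'\in F$.

**Theorem 2.** *If $F$ is a polymatroid and $R$ is concave, then every local optimum $z$ is the endpoint of a greedy path, and is therefore an optimum.*

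**Proof.** We claim that at each $x\in\mathbf N^E$ with $x<z$, some $e^l$ with $z_l>x_l$ is a best move. Let $d$ be best at $x$. If $d\cdot x<d\cdot z$, then $d$ itself serves. Otherwise (X) gives $z=y+e^l$ with $y\ge x$ and $y+d\in F$. If $x+d>_R x+e^l$, the strict form of (W) would give $y+d>_R z$, against local optimality. So the feasible move $e^l$ is also best, as claimed.

Best moves therefore lead from $0$ to $z$, where the move $0$ is best by local optimality. Theorem 1 now applies. ∎

## 4. Concluding Remarks

We have required rank functions to be integer-valued. The original paper leaves this convention implicit but uses it in the proof of its Lemma 1, and the theorem is false without it. On $E=\{1,2,3\}$, let $\rho$ equal $0$ on $\varnothing$, $1$ on singletons, $3/2$ on $\{1,2\}$ and $\{1,3\}$, and $2$ on $\{2,3\}$ and $E$. This function is nondecreasing and submodular. The nonnegative integer points obeying its bounds are those with $z_1+z_2\le1$ and $z_1+z_3\le1$, and (F3) fails for $x=0$, $z=e^2+e^3$, $j=1$.

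Theorem 2 does not extend to weakly concave orders. Take one activity, $F=\{0,1,2\}$, and the order induced by $f(0)=1$ and $f(k)=0$ for $k\ge1$. This order is weakly concave, and the point $2$ is a local optimum but not an optimum. By contrast, local and global optima coincide for M$^\natural$-concave functions and for their semistrictly quasi-concave generalization (Murota and Shioura 2023, Theorems 2.1 and 2.3, stated for minimization). Those classes therefore omit some weakly concave objectives, and the optimality theorems for them do not contain Corollary 1.
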